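# A Phase Transition for Fixed Effects in Permanental Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how accurately the fixed effects of a permanental process can be estimated from one point pattern on a window of volume $n$. The coefficients are identified only up to sign and their Fisher information vanishes at zero, which suggests the rate $n^{-1/4}$. We show that this is the minimax rate on the line at every intensity, and in every dimension at low intensity. In dimension two or more, however, the rate improves to $n^{-1/2}$ once the intensity exceeds a constant, because the sign of the latent field can then be reconstructed across the whole window. The same transition governs tests for the presence of fixed effects and the posterior under a diffuse prior. The results hold for smooth covariates and a class of kernels that includes the squared exponential and the Matérn kernels with $\nu>1$.

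**Keywords:** Point processes, minimax rates, singular information, percolation.

## 1. Introduction

A single point pattern, such as a forest census or a map of disease cases, is often used to decide whether a covariate influences where events occur. Such patterns are usually modeled as Cox processes, so that clustering from other causes is not attributed to the covariate. In the permanental process [7] the random intensity is built from squares of Gaussian fields, which makes the model inexpensive to fit [4, 11]. LeDuc [6] added fixed effects by taking

$$\lambda(s)=\frac c2 f(s)^2,\qquad f(s)=X(s)\beta+g(s),\qquad g\sim\mathcal{GP}(0,k). \tag{1}$$

That work shows that the penalized likelihood keeps its representer form under a diffuse prior on $\beta$, and that fitted coefficients can be read off from the solution. It does not study their statistical accuracy.

It is natural to ask how small an effect the data can reveal. Suppose that the pattern is observed on a cube of volume $n$ in $\mathbb R^d$, with $c$ and $k$ known and fixed as $n\to\infty$. Since $\beta$ and $-\beta$ give the same law, we measure error by

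$$\rho(\beta,\beta')=\min\{|\beta-\beta'|,\,|\beta+\beta'|\}.$$

The marginal likelihood is smooth and even in $\beta$, so the Fisher information at $\beta=0$ is zero for every window. The usual $\sqrt n$ theory for covariate effects in point processes [10] therefore fails exactly at the hypothesis that the classical permanental model is adequate. With independent observations, a singularity of this kind typically leads to the rate $n^{-1/4}$ [2, 9].

We show that here the answer depends on the dimension and on the intensity. There are constants $0<c_0<c_1<\infty$ such that

$$\inf_{\hat\beta}\sup_{\beta\in\mathbb R^p}\mathbb E_\beta\,\rho(\hat\beta,\beta)\asymp\begin{cases}n^{-1/4}&\text{if } d=1\text{ or } c\le c_0,\\ n^{-1/2}&\text{if } d\ge2\text{ and } c\ge c_1.\end{cases} \tag{2}$$

The reason lies in the nodal lines of $f$, which are usually regarded as a nuisance [5]. A dense pattern shows where $f$ crosses zero, and so reveals the relative signs of $f$ at nearby locations, with occasional errors. On the line, one error reverses every later sign. In the plane, errors can be bypassed, and we can recover $f$ up to one global sign accurately enough to regress it on $X$.

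The closest statistical result we know is that of Zhang and Weinberger [12], who estimate a Gaussian mean multiplied by hidden signs that form a Markov chain. For a fixed positive flip probability their minimax rate remains $n^{-1/4}$, up to logarithms, and they mention random fields as a possible extension. Our proofs borrow from work on recovering signs from noisy pairwise comparisons. The upper bound adapts the multiscale scheme of Abbe, Massoulié, Montanari, Sly and Srivastava [1]. The lower bound combines the idea of information percolation [8] with cluster flipping as in [3]. The results of [1, 8] concern recovery of the signs from conditionally independent comparisons, and do not give (2). A positive fraction of our estimated signs is wrong at any fixed $c$, and the errors depend on each other and on $\beta$. We must control both their fluctuations and their bias at the scale $n^{-1/2}$.

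## 2. Large-Domain Formulation and the Slow Phase

In this section we list our assumptions and show that the rate always lies between $n^{-1/2}$ and $n^{-1/4}$. We then prove the lower bound in the first case of (2).

### 2.1 Assumptions

Let $\Omega=[0,L)^d$ for a large integer $L$, and put $n=L^d$, $V=\Omega\cap\mathbb Z^d$ and $Q_v=v+[0,1)^d$. Distances in $\mathbb R^d$ are taken in the maximum norm. For coefficient vectors and matrices $|\cdot|$ is the Euclidean norm, and for random variables $\|Y\|_m=(\mathbb E|Y|^m)^{1/m}$. We write $X(s)\beta=x(s)^\top\beta$ with $x=(x_1,\dots,x_p)^\top$, and assume the following for some $a,\kappa>0$.

- **(A1)** $k(s,t)=\int q(s-z)q(t-z)\,dz$, where $q\ne0$ and $\|q\|_{L^2(Q_v)}\le Ce^{-4a|v|}$.
- **(A2)** $q$ belongs to the Sobolev space $H^{1+\epsilon}(\mathbb R^d)$ for some $\epsilon>0$.
- **(A3)** $x_j=q*w_j$, where $\sup_v\|w_j\|_{L^2(Q_v)}<\infty$.
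- **(A4)** $n^{-1}\int_\Omega (X\beta)^2(X\beta')^2\ge\kappa|\beta|^2|\beta'|^2$ for all $\beta,\beta'$ and all large $L$.

The first two hold for the squared exponential kernel and for Matérn kernels with $\nu>1$. For these kernels (A3) holds for an intercept, and in the Matérn case it holds for any covariate with enough bounded derivatives. Assumption (A4) says that the covariates are independent and overlap. It holds for any linearly independent trigonometric polynomials, and in particular for an intercept alone.

Constants $C$ may change from line to line, but never depend on $L$, $\beta$ or $c$. Constants $C_c$ may also depend on $c$.

We use the following construction of the model. Under $\mathbb P_\beta$, let $W$ be white noise on $\mathbb R^d$ with drift $w_\beta=\sum_j\beta_jw_j$, and put $f=q*W$. Let $\Pi$ be an independent Poisson process on $\Omega\times(0,\infty)$ with intensity $cy\,ds\,dy$. Then

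$$N=\{s:(s,y)\in\Pi,\ y<|f(s)|\} \tag{3}$$

follows (1). We denote its law by $P_\beta$.

The assumptions have two immediate consequences. First, let $D$ be a first or second difference operator with step $|h|\le1$. By (A1), the sum of the $L^2$ norms of $Dq$ over unit cubes is at most $C_\vartheta\|Dq\|_{L^2}^{\vartheta}$ for every $\vartheta\in(0,1)$. By (A2) and (A3), the covariates are therefore bounded and uniformly continuous, and there is $\alpha\in(0,1]$ such that, for $|\beta|\le1$ and every fixed $m$,

$$\|f(s+h)-f(s)\|_m\le C|h|^{1/2},\qquad \|f(s+h)-2f(s)+f(s-h)\|_m\le C|h|^{1+\alpha}. \tag{4}$$

Second, (A4) and boundedness give $n^{-1}\int_\Omega(X\beta)^2\ge|\beta|^2/C$. By uniform continuity, the same holds for averages over a sufficiently fine lattice. Dilating space by an integer preserves the assumptions and changes $c$ and $n$ by constant factors, so we may suppose that

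$$G:=\sum_{v\in V}x(v)x(v)^\top\succeq \frac nC\,I. \tag{5}$$

### 2.2 Bounds for Arbitrary $c$

We begin with two bounds that hold in every dimension and at every intensity.

**Lemma 2.1.** *We have $\|P_\beta-P_0\|_{TV}\le C_c\sqrt n\,|\beta|$. Moreover, there is an estimator $\check\beta$ whose error $\check\rho=\rho(\check\beta,\beta)$ satisfies, for every fixed even $m$ and all $\beta\in\mathbb R^p$,*

$$\big\|\check\rho\,\max(\check\rho,|\beta|)\big\|_m\le C_c(1+|\beta|)\,n^{-1/2}. \tag{6}$$

*In particular, $\|\check\rho\|_m\le C_cn^{-1/4}$ for all $\beta$, and $\|\check\rho\|_m\le C_cn^{-1/2}$ for $|\beta|\ge1/3$.*

*Proof.* Given $g$, the two Poisson laws have Hellinger affinity

$$\exp\Big(-\frac c4\int_\Omega(|g+X\beta|-|g|)^2\Big)\ge\exp(-C_cn|\beta|^2).$$

Averaging the resulting total variation bound over $g$ gives the first claim.

For the second, let $U=n^{-1}\sum_{s\in N}x(s)x(s)^\top$, which has mean

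$$\Psi(\beta)=\frac c{2n}\int_\Omega xx^\top\big(k(s,s)+(X\beta)^2\big)\,ds.$$

Given $g$, the cumulants of order at most $m$ of each entry of $nU$ are bounded by $C\int\lambda$. The conditional $m$-th central moment is thus at most $C(1+\int\lambda)^{m/2}$, and $\|\int\lambda\|_m\le C_cn(1+|\beta|)^2$. Next, $\mathbb E[U\mid g]$ is a polynomial of degree two in $g$. Its variance is at most $C_c(1+|\beta|)^2/n$ because $k$ decays exponentially, and hypercontractivity extends this bound to higher moments. Hence $\|U-\Psi(\beta)\|_m\le C_c(1+|\beta|)n^{-1/2}$.

By (A4),

$$\big\langle\Psi(\beta)-\Psi(\beta'),\,\beta\beta^\top-\beta'\beta'^\top\big\rangle=\frac c{2n}\int_\Omega\big((X\beta)^2-(X\beta')^2\big)^2\ge\frac{c\kappa}2|\beta-\beta'|^2|\beta+\beta'|^2.$$

Since $|\beta\beta^\top-\beta'\beta'^\top|\le|\beta-\beta'||\beta+\beta'|$, we obtain

$$|\Psi(\beta)-\Psi(\beta')|\ge\frac{c\kappa}2|\beta-\beta'||\beta+\beta'|.$$

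Let $\check\beta$ minimize $|U-\Psi(\cdot)|$, so that $|\Psi(\check\beta)-\Psi(\beta)|\le2|U-\Psi(\beta)|$. The smaller of $|\check\beta\pm\beta|$ is $\check\rho$ and the larger is at least $\max(\check\rho,|\beta|)$, which gives (6). ∎

### 2.3 Sign Clusters

To improve the lower bound, we look for regions on which the sign of $W$ can be reversed without changing the data. We work under $\mathbb P_0$. Write $f=\sum_{v\in\mathbb Z^d}\xi_v$, where the fields $\xi_v=q*(1_{Q_v}W)$ are independent and symmetric.

For an integer $r\ge0$ let $D(u,r)=\{v\in\mathbb Z^d:|v-u|<r\}$, so that $D(u,0)$ is empty. For $s\in Q_u$ put

$$S_r(s)=\sum_{v\in D(u,r)}\xi_v(s),\qquad A_r(s)=\sum_{v\notin D(u,r)}|\xi_v(s)|.$$

The *radius* of a point $(s,y)\in\Pi$ is the least $r$ for which

$$\big|\,y-|S_r(s)|\,\big|>A_r(s). \tag{7}$$

For this $r$, the point is retained in (3) if and only if $y<|S_r(s)|$.

To bound the radii, define

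$$\eta_v^2=\sum_{u\in\mathbb Z^d} e^{4a|u-v|}\|\xi_v\|_{L^2(Q_u)}^2,\qquad Y_u=\sum_{v\in\mathbb Z^d}e^{-a|u-v|}\eta_v.$$

By (A1), $\mathbb E\eta_v^2<\infty$. The $\eta_v$ are thus independent copies of the norm of a Gaussian vector in a Hilbert space, and have all exponential moments. The triangle inequality gives $\|A_r\|_{L^2(Q_u)}\le e^{-ar}Y_u$.

If (7) fails, then $y$ lies in an interval of length $2A_r(s)$, and $y\le A_0(s)$. Given $W$, the number of points over $Q_u$ with radius greater than $r$ is therefore Poisson with mean at most

$$2c\int_{Q_u}A_0A_r\,ds\le2ce^{-ar}Y_u^2. \tag{8}$$

In particular, the largest radius $R_u$ of a point over $Q_u$ is finite. For each $u\in V$, join all the sites of $D(u,R_u)$ to one another, and call the resulting components of $\mathbb Z^d$ *clusters*. They are finite, and all but finitely many are single sites.

**Lemma 2.2.** *Let $w\in L^2(\mathbb R^d)$ have bounded support, and let $P^w$ be the law of $N$ when $W$ has drift $w$. Put $Z_v=\int_{Q_v}w\,dW$, and $Z_{\mathcal C}=\sum_{v\in\mathcal C}Z_v$ for each cluster $\mathcal C$. Then*

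$$\mathrm{KL}(P_0\,\|\,P^w)\le\frac1{12}\,\mathbb E_0\sum_{\mathcal C}Z_{\mathcal C}^4 .$$

*Proof.* Reverse the sign of $W$ on the cubes of some of the clusters, keeping $\Pi$ fixed. No $A_r$ changes. For $s\in Q_u$ and $r\le R_u$, the set $D(u,r)$ lies in one cluster, so $|S_r(s)|$ does not change either. Hence every radius, every cluster and the pattern $N$ are unchanged.

There are countably many possible partitions into clusters. For a fixed partition, reversing $W$ on a fixed collection of its classes is an involution that preserves $\mathbb P_0$. It also preserves the event that this partition occurs, and preserves $N$ on that event. Averaging over reversals and summing over partitions, we find that for nonnegative $\phi,\psi$,

$$\mathbb E_0\Big[\phi(N)\,\psi\Big(\sum_{\mathcal C}Z_{\mathcal C}\Big)\Big]=\mathbb E_0\Big[\phi(N)\,\psi\Big(\sum_{\mathcal C}\epsilon_{\mathcal C}Z_{\mathcal C}\Big)\Big],$$

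where the $\epsilon_{\mathcal C}$ are independent fair signs.

Taking $\phi=1$ and $\psi(z)=z^2$ gives $\mathbb E_0\sum Z_{\mathcal C}^2=\|w\|_{L^2}^2$. Taking $\psi=\exp$ and using the Cameron–Martin formula gives

$$\frac{dP^w}{dP_0}(N)=e^{-\|w\|_{L^2}^2/2}\;\mathbb E_0\Big[\prod_{\mathcal C}\cosh Z_{\mathcal C}\,\Big|\,N\Big].$$

By Jensen's inequality, $\mathrm{KL}(P_0\|P^w)\le\frac12\|w\|_{L^2}^2-\mathbb E_0\sum\log\cosh Z_{\mathcal C}$. Now $\log\cosh z\ge z^2/2-z^4/12$, and the quadratic terms cancel. ∎

### 2.4 Size of the Clusters

Lemma 2.2 is useful when the clusters are small. Let $\mathcal C(v)$ be the cluster containing $v$.

**Lemma 2.3.** *There is $c_0>0$ such that, if $d=1$ or $c\le c_0$, then $\mathbb E_0|\mathcal C(v)|^6\le C_c$ for all $v$ and $L$.*

*Proof.* Put $\bar Y_z=\sum_ue^{-a|u-z|/2}Y_u\ge Y_z$. For a finite set $S$ we have $\sum_{z\in S}\bar Y_z=\sum_v\theta_v\eta_v$, with $0\le\theta_v\le C$ and $\sum_v\theta_v\le C|S|$. By convexity, $\log\mathbb Ee^{\theta\eta_v}\le C\theta$ for $\theta$ in this bounded range. Thus

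$$\mathbb E_0\exp\Big(\sum_{z\in S}\bar Y_z\Big)\le C^{|S|}. \tag{9}$$

Suppose first that $c$ is small. The $R_u$ are independent given $W$. From (8), (9) and $y^2\le e^y$ for $y\ge0$, we get, for distinct $u_i$ and $r_i\ge1$,

$$\mathbb P_0(R_{u_i}\ge r_i\text{ for }1\le i\le l)\le\prod_{i=1}^lCce^{-ar_i}.$$

If $\mathcal C(v)$ reaches distance $t\ge1$ from $v$, there is a chain of sets $D(u_i,r_i)$ with distinct centers and $r_i=R_{u_i}\ge1$, such that the first contains $v$, consecutive ones intersect, and $2\sum r_i\ge t$. Given the $r_i$, there are at most $\prod_i(4r_i^2)^d$ choices of centers. The probability of such a chain is therefore at most

$$e^{-at/4}\sum_{l\ge1}\Big(Cc\sum_{r\ge1}r^{2d}e^{-ar/2}\Big)^l,$$

which is at most $e^{-at/4}$ when $c\le c_0$, for a suitable $c_0$.

Now let $d=1$ and let $c$ be arbitrary. Say that $z$ is *covered from $u$* if $R_u>|u-z|$. A cluster cannot cross an uncovered site. Consider the sites $z_i=v+2ti$, $1\le i\le t$. By (8), the probability that some $z_i$ is covered from a site at distance at least $t$ from it is at most $C_cte^{-at}$.

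Given $W$, the events that $z_i$ is covered from a site at distance less than $t$ are independent, and by (8) they have probabilities at most $1-\exp(-2c\bar Y_{z_i}^2)$. By (9) there is a constant $K$ such that $\sum_i\bar Y_{z_i}\le Kt$ outside an event of probability $e^{-t}$. In that case at least half of the $\bar Y_{z_i}$ are at most $2K$. So $\mathcal C(v)$ extends beyond $v+2t^2$ with probability at most

$$C_cte^{-at}+e^{-t}+\big(1-e^{-8cK^2}\big)^{t/2}.$$

The same bound holds on the left of $v$. In both cases, all moments of $|\mathcal C(v)|$ are bounded. ∎

Combining the two lemmas shows that the data respond to $\beta$ only at second order, uniformly in the size of the window.

**Proposition 2.1.** *If $d=1$ or $c\le c_0$, then for $|\beta|\le1$,*

$$\|P_\beta-P_0\|_{TV}\le C_c\big(\sqrt n\,|\beta|^2+ne^{-aL}\big).$$

*Proof.* Let $w$ be the restriction of $w_\beta$ to $[-L,2L)^d$. By (A1) and (A3), $|q*(w_\beta-w)|\le Ce^{-aL}$ on $\Omega$. Using the same $g$ and $\Pi$ in (3) then gives $\|P_\beta-P^w\|_{TV}\le C_cne^{-aL}$.

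At most $3^dn$ of the $Z_v$ are nonzero, and each is a centered Gaussian with variance at most $C|\beta|^2$. Since $\sum_{\mathcal C}Z_{\mathcal C}^4\le\sum_v|\mathcal C(v)|^3Z_v^4$, Lemmas 2.2 and 2.3 and the Cauchy–Schwarz inequality give $\mathrm{KL}(P_0\|P^w)\le C_cn|\beta|^4$. Pinsker's inequality completes the proof. ∎

## 3. Recovering the Signs

Throughout this section $d\ge2$, $|\beta|\le1$ and $c$ is large. Our goal is to estimate the signs $\sigma_v=\operatorname{sign}f(v)$, $v\in V$, up to a common factor, in such a way that each error depends essentially on a bounded region.

### 3.1 Neighboring Sites

Let $h=1/\lfloor c^{1/(4d+4)}\rfloor$, and estimate $|f(s)|$ by

$$F(s)=\Big(\frac{2}{ch^{4d}}\,\#\big(N\cap(s+[0,h^4)^d)\big)\Big)^{1/2}.$$

For a nearest-neighbor edge $uv$ of $V$, let $s_i=u+ih(v-u)$ for $0\le i\le1/h$. Choose signs $t_i$ that minimize the largest absolute second difference of the sequence $t_iF(s_i)$, and put $J_{uv}=t_0t_{1/h}$. Here and below, minimizers are selected by a fixed rule. Note that $J_{uv}$ depends only on the events in $Q_u\cup Q_v$.

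**Lemma 3.1.** *There is $\zeta\in(0,1)$ such that, for every fixed $m$,*

$$\big\|F(v)-|f(v)|\big\|_m\le Cc^{-2\zeta},\qquad\mathbb P_\beta(J_{uv}\ne\sigma_u\sigma_v)\le Cc^{-2\zeta}.$$

*Proof.* A Poisson variable $Z$ with mean $\mu$ satisfies $\|\sqrt Z-\sqrt\mu\|_m\le C$ uniformly in $\mu$. Thus $F(s)$ differs in $L^m$ from the root mean square of $f$ on $s+[0,h^4)^d$ by at most $C(ch^{4d})^{-1/2}\le Ch^2$. By (4), that root mean square differs from $|f(s)|$ by at most $Ch^2$ in $L^m$. Hence $\|F(s)-|f(s)|\|_m\le Ch^2$.

Let $\delta=h^{1+\alpha/2}$ and $f_i=f(s_i)$. Consider the event that, for all $i$,

$$\big|F(s_i)-|f_i|\big|\le\delta,\qquad|f_{i-1}-2f_i+f_{i+1}|\le\delta,\qquad|f_i|>5\delta.$$

For a given $i$, the first two conditions fail with probability at most $Ch^2$, by Markov's inequality with a high moment. The third fails with probability at most $C\delta$, because $f_i$ has a bounded density. So the event fails with probability at most $Ch^{\alpha/2}$.

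On this event, the true signs give second differences at most $5\delta$, and hence so do the minimizing signs. The sequence $t_i|f_i|$ then has second differences at most $9\delta$, and both sequences $(t_i|f_i|\pm f_i)/2$ have second differences at most $5\delta$.

If $t_i\operatorname{sign}f_i$ were not constant, it would be nonconstant on three consecutive indices. One of the two sequences would vanish at two of these indices and equal $\pm f_i$ at the third. This forces $|f_i|\le5\delta$, a contradiction. Thus $J_{uv}=\sigma_u\sigma_v$, and we may take $2\zeta=\alpha/(8d+8)$. ∎

We also need to know that distant errors are nearly independent. Let $\Lambda\subset\Omega$ be a box that is a union of unit cubes $Q_v$. Its *record* consists of $N\cap\Lambda$ and the signs $\sigma_v$ for $v\in\Lambda\cap V$. By *truncation at distance $r$* we mean replacing $f$ with $f'=q*(1_{\Lambda^r}W)$, where $\Lambda^r$ is the open $r$-neighborhood of $\Lambda$, and keeping $\Pi$ fixed.

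**Lemma 3.2.** *For $s\in\Lambda$ we have $\|f(s)-f'(s)\|_m\le Ce^{-2ar}$. Truncation changes the record with probability at most $Cc\,|\Lambda|e^{-ar}$.*

*Proof.* The first claim follows from (A1) and (A3). The expected number of events in $\Lambda$ that change is $\frac c2\int_\Lambda\mathbb E|f^2-f'^2|\le Cc|\Lambda|e^{-2ar}$. The sign at $v$ changes only if $|f(v)|\le e^{-ar}$ or $|f(v)-f'(v)|\ge e^{-ar}$, and each of these has probability at most $Ce^{-ar}$. ∎

### 3.2 The Whole Window

Call two edges of a grid *separated* if every endpoint of one is at distance at least 2 from every endpoint of the other. With $M=4d3^d$, any set of more than $M$ edges contains a separated pair. Fix an integer $b>4M+4(4M)^d$.

We build grids $V_0=V,V_1,\dots,V_\ell$ as follows. If $V_j$ has side at least $b^2$, cut each axis into at least $b$ intervals with lengths in $[b,2b)$. The products of these intervals are called *blocks*, and they are the vertices of $V_{j+1}$. If $V_j$ has side less than $b^2$, it forms a single block and we stop with $\ell=j+1$. Every block has sides in $[b,b^2]$. A vertex of $V_j$ therefore represents a box in $\Omega$, its *cell*, with sides in $[b^j,b^{2j}]$.

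Each grid carries hidden signs $\sigma^j$ on its vertices and observed signs $J^j$ on its edges, starting from $\sigma^0=\sigma$ and $J^0=J$. Within each block $B$ of $V_j$, choose signs $t^j_v$ that minimize the number of edges $uv$ in $B$ with $t^j_ut^j_v\ne J^j_{uv}$. For adjacent blocks $B,B'$ define

$$\sigma^{j+1}_B=\operatorname*{maj}_{v\in B}\big(t^j_v\sigma^j_v\big),\qquad J^{j+1}_{BB'}=\operatorname*{maj}_{uv:\ u\in B,\ v\in B'}\big(t^j_uJ^j_{uv}t^j_v\big),$$

where a tied majority is decided by its first entry. The $t^j$ and $J^j$ are functions of $N$ alone.

An edge $uv$ of $V_j$ is *bad* if $J^j_{uv}\ne\sigma^j_u\sigma^j_v$. By induction, this event is determined by the record of the union of the two cells. Let $\varepsilon_j$ be the largest probability that an edge of $V_j$ is bad.

**Lemma 3.3.** *Fix $\theta\in(0,1)$. If $c$ is large enough, then $\varepsilon_j\le c^{-\zeta}\theta^j$ for all $j<\ell$, uniformly in $L$ and $|\beta|\le1$.*

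*Proof.* We first show that $BB'$ is not bad if $B\cup B'$ contains at most $M$ bad edges. By minimality, $t^j$ disagrees with $J^j$ on at most $M$ edges of $B$. Hence $\tau_v=t^j_v\sigma^j_v$ changes sign across at most $2M$ edges of $B$.

Call a slice $\{v\in B:v_i=z\}$ *clean* if it contains no endpoint of these edges. At most $4M$ slices in each direction are not clean, and $\tau$ is constant on every clean slice. Since $d\ge2$ and slices in different directions intersect, $\tau$ takes the same value on all clean slices. It therefore equals $\sigma^{j+1}_B$ outside a set of at most $(4M)^d$ vertices. The same holds in $B'$.

It follows that $t^j_uJ^j_{uv}t^j_v=\sigma^{j+1}_B\sigma^{j+1}_{B'}$ for all but at most $M+2(4M)^d$ of the edges joining the blocks. There are at least $b$ such edges, so the majority is correct.

Thus, if $BB'$ is bad, then $B\cup B'$ contains two separated bad edges. The boxes that determine these two events are at distance at least $b^j$, so their records become independent after truncation at distance $b^j/2$. Union bounds and Lemma 3.2 give

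$$\varepsilon_{j+1}\le C\min\big\{\varepsilon_j,\ \varepsilon_j^2+c\,b^{2dj}e^{-ab^j/2}\big\}. \tag{10}$$

Let $j_0$ be the least integer with $b^{j_0}\ge(\log c)^2$. For $j\le j_0$, Lemma 3.1 and the first bound in (10) give $\varepsilon_j\le C^{j+1}c^{-2\zeta}$. This is at most $c^{-\zeta}\theta^j$ for large $c$, because $j_0=O(\log\log c)$.

For $j\ge j_0$ we have $e^{-ab^j/4}\le c^{-(a\log c)/4}$, while $b^{2dj}\theta^{-j}e^{-ab^j/4}$ is bounded in $j$. So, for large $c$,

$$c\,b^{2dj}e^{-ab^j/2}\le c^{-1}\theta^j\qquad(j\ge j_0). \tag{11}$$

The second bound in (10) now gives, by induction, $\varepsilon_{j+1}\le C(c^{-2\zeta}+c^{-1})\theta^j\le c^{-\zeta}\theta^{j+1}$. ∎

### 3.3 Behavior of the Reconstruction Error

For $v\in V$, let $v(j)$ be the vertex of $V_j$ whose cell contains $v$. Our estimate of the sign at $v$ is

$$\hat\sigma_v=\prod_{j<\ell}t^j_{v(j)}.$$

Let $\sigma^*$ be the hidden sign at the single vertex of $V_\ell$. This is the global sign that cannot be observed. The error in the reconstructed field, and its contribution to a regression on $X$, are

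$$e_v=\sigma^*\hat\sigma_vF(v)-f(v),\qquad\mathcal E=G^{-1}\sum_{v\in V}x(v)e_v.$$

The individual errors do not vanish as $n\to\infty$. The next result shows that they average out at the parametric rate, and that their mean varies slowly with $\beta$.

**Proposition 3.1.** *Fix an even $m\ge2$. There is a function $\omega(c)$, tending to zero as $c\to\infty$, such that for all large $c$ and all $|\beta|,|\beta'|\le1$,*

$$\|\mathcal E-\mathbb E_\beta\mathcal E\|_m\le\omega(c)\,n^{-1/2},\qquad|\mathbb E_\beta\mathcal E-\mathbb E_{\beta'}\mathcal E|\le\omega(c)\,|\beta-\beta'|.$$

*Proof.* Apply Lemma 3.3 with $\theta=b^{-4dm}$, and put $\delta=c^{-\zeta/(2m)}$. Let $\chi_i(v)=t^i_{v(i)}\sigma^i_{v(i)}\sigma^{i+1}_{v(i+1)}$. The product of these signs telescopes, so

$$e_v=\sigma_vF(v)\prod_{i<\ell}\chi_i(v)-f(v). \tag{12}$$

The sign $\chi_i(v)$ is determined by the record of the cell of $v(i+1)$. It equals $1$ unless that block contains a bad edge, so $\mathbb P_\beta(\chi_i(v)=-1)\le Cc^{-\zeta}\theta^i$. By the Poisson estimate in the proof of Lemma 3.1, $\|F(v)\|_{2m}\le C$, with or without truncation. Lemma 3.1 and the Cauchy–Schwarz inequality give $\|e_v\|_m\le C\delta$.

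For $j\ge j_0$, define $e_v^j$ by deleting the factors with $i\ge j$ from (12), and then truncating at distance $b^{2j}$ from the cell of $v(\min(j,\ell))$. Then $e^j_v$ is a function of $W$ and $\Pi$ within distance $2b^{2j}$ of $v$, and this function does not involve $\beta$.

By Lemma 3.2, (11) and the bound on $\chi_i$, these operations change the first term of (12) with probability at most $Cc^{-\zeta}\theta^j$. They change the second term by at most $Cc^{-1}\theta^j$ in $L^m$. Hence

$$\|e_v-e^j_v\|_m\le C(c^{-\zeta}\theta^j)^{1/(2m)}=C\delta\,b^{-2dj}.$$

We can therefore write $e_v=\sum_{j\ge j_0}\Delta^j_v$, where $\Delta_v^{j_0}=e_v^{j_0}$ and $\Delta^j_v=e^j_v-e_v^{j-1}$ for $j>j_0$. The numbers $\delta_j=\sup_{v,\,|\beta|\le1}\|\Delta^j_v\|_m$ satisfy

$$\sum_{j\ge j_0}b^{dj}\delta_j\le C\delta\,b^{dj_0}\le Cc^{-\zeta/(2m)}(\log c)^{2d}. \tag{13}$$

To bound the fluctuations, split $V$ into residue classes modulo $5b^{2j}$. There are at most $Cb^{2dj}$ classes, and within each the $\Delta^j_v$ are independent. The Marcinkiewicz–Zygmund inequality in each class, followed by the Cauchy–Schwarz inequality over classes, gives

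$$\Big\|\sum_vx(v)\big(\Delta^j_v-\mathbb E_\beta\Delta^j_v\big)\Big\|_m\le Cb^{dj}\delta_j\sqrt n.$$

To bound the change in the mean, let $H$ be the cube of radius $2b^{2j}$ about $v$. The laws of $W$ restricted to $H$ form a Gaussian shift family in $\beta$. The components of its score are $\int_Hw_i\,(dW-w_\beta\,ds)$, which have variance at most $Cb^{2dj}$ by (A3). Since $\nabla_\beta\mathbb E_\beta\Delta^j_v$ is the covariance of $\Delta_v^j$ with this score,

$$|\nabla_\beta\,\mathbb E_\beta\Delta^j_v|\le Cb^{dj}\delta_j.$$

Summing these bounds and using (5) and (13) proves both claims, with $\omega(c)=Cc^{-\zeta/(2m)}(\log c)^{2d}$. ∎

## 4. Recovering the Fixed Effects

We can now estimate $\beta$ by regressing the reconstructed field on the covariates and correcting the bias. From here on $m=2p$. For $d\ge2$, choose $c_1>c_0$ so that Proposition 3.1 holds with $\omega(c)\le1/2$ for all $c\ge c_1$. The following is our main result.

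**Proposition 4.1.** *Assume (A1)–(A4). Let $r_n=n^{-1/4}$ if $d=1$ or $c\le c_0$, and let $r_n=n^{-1/2}$ if $d\ge2$ and $c\ge c_1$. In either case there is an estimator $\hat\beta$ such that, for all large $n$,*

$$\sup_{\beta\in\mathbb R^p}\|\rho(\hat\beta,\beta)\|_m\le C_c\,r_n, \tag{14}$$

*while every estimator $\bar\beta$ satisfies $\sup_{|\beta|\le r_n}\mathbb E_\beta\,\rho(\bar\beta,\beta)\ge r_n/C_c$.*

*Proof.* In the first case, (14) is Lemma 2.1. In the second case, consider the statistic

$$T=G^{-1}\sum_{v\in V}x(v)\,\hat\sigma_vF(v),\qquad\text{which satisfies}\qquad\sigma^*T=\beta+G^{-1}\sum_{v\in V}x(v)g(v)+\mathcal E.$$

The middle term is a centered Gaussian vector with variance $O(1/n)$, by (A1) and (5). For $|\beta|\le1$, put $\Phi(\beta)=\mathbb E_\beta[\sigma^*T]=\beta+\mathbb E_\beta\mathcal E$. Proposition 3.1 gives

$$\|\sigma^*T-\Phi(\beta)\|_m\le Cn^{-1/2},\qquad|\Phi(\beta)-\Phi(\beta')|\ge\tfrac12|\beta-\beta'|.$$

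Replacing $W$ by $-W$ exchanges $\mathbb P_\beta$ and $\mathbb P_{-\beta}$. It leaves $N$ and $T$ unchanged and reverses every hidden sign, including $\sigma^*$. Thus $\Phi$ is odd. Let $\tilde\beta$ minimize $|T-\Phi(\cdot)|$ over the unit ball. Then

$$\tfrac12|\tilde\beta-\sigma^*\beta|\le|\Phi(\tilde\beta)-\Phi(\sigma^*\beta)|\le2|T-\Phi(\sigma^*\beta)|=2|\sigma^*T-\Phi(\beta)|,$$

so $\|\rho(\tilde\beta,\beta)\|_m\le Cn^{-1/2}$ for $|\beta|\le1$.

To cover all of $\mathbb R^p$, set $\hat\beta=\tilde\beta$ if $|\check\beta|\le2/3$, and $\hat\beta=\check\beta$ otherwise. There are three cases.

- If $1/3\le|\beta|\le1$, both estimators have the required accuracy.
- If $|\beta|<1/3$ and $\check\beta$ is selected, then $\check\rho\ge1/3$. Hence $\check\rho\le3\check\rho^2$, and (6) applies.
- If $|\beta|>1$ and $\tilde\beta$ is selected, then $\rho(\tilde\beta,\beta)\le|\beta|+1\le6(|\beta|-2/3)\le6\check\rho$, and (6) applies again.

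This proves (14).

For the lower bound, Proposition 2.1 in the first case and Lemma 2.1 in the second give, for $0<\epsilon\le1$,

$$\sup_{|\beta|\le\epsilon r_n}\|P_\beta-P_0\|_{TV}\le C_c\,\epsilon+o(1). \tag{15}$$

Since $\rho(\bar\beta,0)+\rho(\bar\beta,\beta)\ge|\beta|$, the risks at $0$ and at $\beta$ add up to at least $|\beta|(1-\|P_\beta-P_0\|_{TV})$. Taking $|\beta|=\epsilon r_n$ with $\epsilon$ small finishes the proof. ∎

The same rates describe tests for the presence of fixed effects. They also describe the posterior under the diffuse prior of [6], that is, the limit as $\tau\to\infty$ of the posteriors for $\beta\sim N(0,\tau^2I)$.

**Corollary 4.1.** *In either case of Proposition 4.1, the following hold.*

1. *The hypothesis $\beta=0$ can be tested against $|\beta|\ge\delta_n$, with both error probabilities tending to zero uniformly, if $\delta_n/r_n\to\infty$. If $\delta_n/r_n\to0$, the smallest attainable sum of the two worst-case error probabilities tends to one.*
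2. *Under $P_0$, the diffuse-prior posterior is almost surely proper, and*

$$\lim_{K\to\infty}\ \liminf_{n\to\infty}\ \mathbb E_0\Big[\Pr\big(r_n/K\le|\beta|\le Kr_n\ \big|\ N\big)\Big]=1.$$

*Proof.* For the first part, reject when $|\hat\beta|>\delta_n/2$ and apply (14). The converse is (15).

For the second, let $\mathcal L_\beta=dP_\beta/dP_0$, so that the posterior density is proportional to $\mathcal L_\beta$. We have $\mathbb E_0|\mathcal L_\beta-1|=2\|P_\beta-P_0\|_{TV}$. By (15) and Markov's inequality,

$$\int_{|\beta|\le\epsilon r_n}\mathcal L_\beta\,d\beta\ge(\epsilon r_n)^p/C$$

outside an event of probability $C_c\epsilon+o(1)$. Also, $\mathbb E_0\int_{|\beta|<r_n/K}\mathcal L_\beta\,d\beta\le C(r_n/K)^p$.

By (14), the event $E_K=\{|\hat\beta|\le Kr_n/2\}$ fails with $P_0$-probability at most $C_cK^{-2p}$, and

$$\mathbb E_0\Big[1_{E_K}\int_{|\beta|>Kr_n}\mathcal L_\beta\,d\beta\Big]\le\int_{|\beta|>Kr_n}P_\beta\big(\rho(\hat\beta,\beta)\ge|\beta|/2\big)\,d\beta\le C_c(r_n/K)^p.$$

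Thus $\int\mathcal L_\beta\,d\beta$ is almost surely finite on each $E_K$, which proves propriety. The expected posterior mass outside the stated shell is at most $C_c\big(\epsilon+(\epsilon K)^{-p}+K^{-2p}\big)+o(1)$. Now take $\epsilon=K^{-1/2}$. ∎

## 5. Discussion

We have shown that the accuracy with which the fixed effects in (1) can be recovered undergoes a phase transition. For temporal data, no fixed intensity improves on $n^{-1/4}$. For spatial data, a large enough constant number of events per unit volume restores the parametric rate, although the Fisher information at zero still vanishes. The diffuse-prior posterior finds the correct scale in both regimes.

The faster rate requires a large connected window, which matters for the design of surveys. Suppose instead that we observe $n$ independent copies of a fixed plot, on which $X\beta=q*w_\beta$ with each $w_j\in L^2(\mathbb R^d)$. The proof of Lemma 2.2, with all of space treated as one cluster, bounds the divergence per plot by $\|w_\beta\|_{L^2}^4/4$. Effects much smaller than $n^{-1/4}$ are then undetectable at every intensity. One large plot can therefore detect effects that many small plots of the same total volume cannot.

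Several questions remain. Independent thinning lowers $c$, so the minimax risk is nonincreasing in $c$, and for $d\ge2$ each of the two rates holds on an interval of intensities. We have not shown that these intervals meet at a single critical value, and our constants $c_0$ and $c_1$ are far from sharp. The statistic $T$ can be computed in time linear in the size of the data for fixed $c$, but the block size used in the proof is not practical.

It would also be useful to treat an unknown kernel, and covariates rougher than (A3) allows, which the framework of [6] admits. Finally, when the intensity is a sum of several squared fields, the hidden sign becomes a rotation. Synchronization of planar rotations is impossible on the two-dimensional grid [1], which suggests that such models may have no $\sqrt n$ phase in the plane.
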